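# Trajectory-Aware Eligibility Traces as Stopping Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory-aware methods weight each off-policy temporal-difference error by a trace that may depend on the whole history. Daley et al. (2023) state two convergence theorems for the resulting operator, one for policy evaluation and one for control. We give a short proof of the first at full strength. Divided by the importance-sampling product, an admissible trace becomes the survival probability of a random time $\tau\ge1$. The operator is then an expected $\tau$-step return, which is a contraction by inspection. The control theorem cannot be proved at full strength, because it is false: Retrace, Recursive Retrace, and RBIS all cycle on a two-state problem that meets its hypotheses. We supply the missing term in its error bound and recover its convergence claim when $\gamma(1+\lambda)<1$, a threshold that we show to be exact.

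## 1. Introduction

Off-policy reinforcement learning estimates the value of a target policy from the actions of a different behavior policy. Importance Sampling (IS) corrects multistep returns for this mismatch, but at a high cost in variance. Practical methods such as Tree Backup (Precup et al., 2000) and Retrace (Munos et al., 2016) therefore replace the IS product with a smaller *trace*. Daley et al. (2023) study an operator $\mathcal M$ whose traces are general functions of the history. Under a single condition on the traces, their Theorem 5.2 says that $\mathcal M$ contracts to the value function of the target policy. Their Theorem 5.3 asserts convergence to the optimal value function in control.

The simplest earlier proof of the contraction theorem that we know is that of Munos et al. (2016, Theorem 1), which already allows history-dependent coefficients. It shares its plan with the proof of Daley et al.: rearrange the error as a series, check that each coefficient is nonnegative, and evaluate a second series to bound the sum of the coefficients.

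Our proof uses stopping times instead, an idea with a long history. Van Nunen and Wessels (1976) generated dynamic-programming operators from stopping times, and Bertsekas and Tsitsiklis (1996, Section 5.3) analyzed general on-policy eligibility coefficients. Mahmood et al. (2017) recognized trace cutting as a variable choice of $\lambda$. Closest to our argument, Yu et al. (2018) read history-dependent $\lambda$-values in terms of stopping probabilities, and associated a stopping-time Bellman operator with the stationary regime of their algorithm. Relatedly, Tang et al. (2022, Lemma 3.1) wrote distributional Retrace as a mixture of $n$-step targets, and Han et al. (2026) built a different operator by randomly truncating the behavior trajectory.

Our contribution is a direct reduction of $\mathcal M$ to a stopped return, using one uniform random variable. It replaces the coefficient calculations and needs no result from the works above. We then disprove the control theorem and give a short proof of a corrected version. We are not aware of an earlier correction.

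## 2. Preliminaries

Fix a Markov Decision Process (MDP) with finitely many states and actions, reward function $R$, and discount factor $\gamma\in[0,1)$. Write $X_t:=(S_t,A_t)$ and $\mathcal F_t:=(X_0,\dots,X_t)$. The expectations $\mathbb E_\pi$ and $\mathbb E_\mu$ start from $X_0=(s,a)$ and draw all later actions from the target policy $\pi$ and the behavior policy $\mu$, respectively. Let
$$\rho_t:=\frac{\pi(A_t|S_t)}{\mu(A_t|S_t)},\qquad \Pi_t:=\prod_{k=1}^t\rho_k .$$

The Bellman operator $(T_\pi Q)(s,a):=R(s,a)+\gamma\,\mathbb E_\pi[Q(X_1)]$ has fixed point $Q^\pi$. The optimality operator $TQ:=\max_\pi T_\pi Q$ is a $\gamma$-contraction with fixed point $Q^*$. All norms are maximum norms. Inequalities and positive parts $(\cdot)^+$ are taken element-wise.

Given traces $\beta_t=\beta(\mathcal F_t)$ with $\beta_0=1$, the operator of Daley et al. is
$$(\mathcal MQ)(s,a):=Q(s,a)+\mathbb E_\mu\Big[\sum_{t=0}^\infty\gamma^t\beta_t\delta^\pi_t\Big],\tag{1}$$
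where $\delta_t^\pi:=R(X_t)+\gamma\sum_{a'}\pi(a'|S_{t+1})Q(S_{t+1},a')-Q(X_t)$.

We also use the $n$-step return
$$G_n:=\sum_{t<n}\gamma^tR(X_t)+\gamma^nQ(X_n),$$
with the last term omitted when $n=\infty$. Thus $G_0=Q(s,a)$, and the definitions give
$$\mathbb E_\mu[\gamma^t\delta_t^\pi\mid\mathcal F_t]=\gamma^t(T_\pi Q-Q)(X_t)=\mathbb E_\pi[G_{t+1}-G_t\mid\mathcal F_t].\tag{2}$$

## 3. Traces as Survival Probabilities

The quantity behind our proof is $w_t:=\beta_t/\Pi_t$, the fraction of the IS product that a method retains. It has a simple form for the usual methods, each of which has a parameter $\lambda\in[0,1]$.

**Importance Sampling:** $\beta_t=\lambda^t\Pi_t$, so $w_t=\lambda^t$.

**Tree Backup:** $\beta_t=\lambda\pi(A_t|S_t)\beta_{t-1}$, so $w_t=\lambda\mu(A_t|S_t)w_{t-1}$.

**Retrace:** $\beta_t=\lambda\min(1,\rho_t)\beta_{t-1}$, so $w_t=\lambda\min(1/\rho_t,1)w_{t-1}$.

**Recursive Retrace** (Munos et al., 2016): $\beta_t=\lambda\min(1,\beta_{t-1}\rho_t)$, so $w_t=\lambda\min(1/\Pi_t,w_{t-1})$.

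**Recency-Bounded IS (RBIS)** (Daley et al., 2023): $\beta_t=\min(\lambda^t,\beta_{t-1}\rho_t)$, so $w_t=\min(\lambda^t/\Pi_t,w_{t-1})$.

In each case $w_t$ starts at $1$ and never increases. It can therefore serve as the probability that a rollout of $\pi$ continues beyond time $t$.

## 4. Convergence Analysis

### 4.1. Convergence for Policy Evaluation

We assume only the condition of Daley et al. The two policies are arbitrary, and neither needs to cover the support of the other.

**Condition 4.1.** $0\le\beta_t\le\beta_{t-1}\rho_t$ for every $t\ge1$ and every $\mathcal F_t$ that $\mu$ can generate.

Daley et al. display only the upper bound, but they take the traces to be nonnegative throughout their analysis. Some lower bound is needed: with one state, one action, and $\beta_t=-K$ for all $t\geq1$, the operator multiplies errors by $\gamma(1+K)$.

**Theorem 4.2** (Daley et al., 2023, Theorem 5.2). *Under Condition 4.1, $\|\mathcal MQ-\mathcal MQ'\|\le\gamma\|Q-Q'\|$ for all $Q$ and $Q'$. The only fixed point of $\mathcal M$ is $Q^\pi$, and $\mathcal M^iQ\to Q^\pi$ for every $Q$.*

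*Proof.* Run $\pi$ from $(s,a)$. Let $w_t:=\beta_t/\Pi_t$, with $w_t:=0$ if $\mu$ cannot generate $\mathcal F_t$. Dividing Condition 4.1 by $\Pi_t$ gives
$$1=w_0\ge w_1\ge w_2\ge\dots\ge0 .$$
Draw an independent $U$ uniformly from $(0,1)$, and let $\tau$ be the first $t$ with $w_t\le U$, or $\infty$ if there is none. Then $\tau\ge1$, and $t<\tau$ exactly when $U<w_t$. Hence, for every function $f$,
$$\mathbb E_\mu[\beta_tf(X_t)]=\mathbb E_\pi[w_tf(X_t)]=\mathbb E_\pi[\mathbf 1\{t<\tau\}f(X_t)].\tag{3}$$
The first equality is importance sampling. Histories that $\pi$ cannot generate contribute nothing to it, since $0\le\beta_t\le\Pi_t=0$ on them.

Apply (3) with $f=T_\pi Q-Q$. The event $\{t<\tau\}$ depends only on $\mathcal F_t$ and $U$, so (2) turns (1) into a telescoping sum:
$$(\mathcal MQ)(s,a)=\mathbb E_\pi\Big[G_0+\sum_{t<\tau}(G_{t+1}-G_t)\Big]=\mathbb E_\pi[G_\tau].\tag{4}$$
Sums and expectations commute here because $\gamma<1$ and, by (3), $\mathbb E_\mu[\beta_t]\le1$.

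Now $Q$ enters $G_\tau$ only through the term $\gamma^\tau Q(X_\tau)$, and $\gamma^\tau\le\gamma$. This proves the contraction. For $Q=Q^\pi$, the conditional means in (2) vanish, so $\mathcal MQ^\pi=Q^\pi$. Therefore $\|\mathcal M^iQ-Q^\pi\|\le\gamma^i\|Q-Q^\pi\|$, which gives both convergence and uniqueness. ∎

### 4.2. Convergence for Control

Let $Q_0$ be arbitrary and $Q_{i+1}:=\mathcal M_iQ_i$, where $\mathcal M_i$ uses a target policy $\pi_i$ and an arbitrary behavior policy $\mu_i$. Define
$$e_i:=\|Q_i-Q^*\|,\qquad \eta_i:=\|TQ_i-T_{\pi_i}Q_i\|,\qquad d_i:=\|(Q_i-TQ_i)^+\| .$$
Daley et al. write $\eta_i$ as $\epsilon_i\|Q_i\|$, and call the target policies *greedy in the limit* when $\eta_i\to0$. For such policies, their Theorem 5.3 claims that Condition 4.1 implies
$$e_{i+1}\le\gamma e_i+\frac{\eta_i}{1-\gamma}\tag{5}$$
and $Q_i\to Q^*$.

Both conclusions are false, as Section 4.3 shows. The gap is in their Appendix B.3, which applies their nonnegativity lemma to a matrix $Z_i^*$ that combines the traces of $\pi_i$ with the transitions of an optimal policy $\pi^*$. That step needs Condition 4.1 for the ratios $\pi^*/\mu_i$, whereas it is assumed only for $\pi_i/\mu_i$.

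To state a correct version, choose $\lambda\in[0,1]$ such that $\mathbb E_{\mu_i}[\beta_t]\le\lambda^t$ for all $i$, $t$, and starting pairs. This is no restriction, since $\lambda=1$ always works by (3). Each method in Section 3 may use its own parameter $\lambda$, because it satisfies $\beta_t\le\lambda^t$ or $\beta_t\le\lambda^t\Pi_t$.

**Theorem 4.3.** *If Condition 4.1 holds at every iteration, then*
$$e_{i+1}\le\gamma e_i+\frac{\eta_i+\gamma\lambda d_i}{1-\gamma\lambda}.\tag{6}$$
*In particular, (5) holds at each iteration where $TQ_i\ge Q_i$. If the target policies are also greedy in the limit, then:*

*(a) $Q_i\to Q^*$ if and only if $d_i\to0$;*

*(b) $Q_i\to Q^*$ whenever $\gamma(1+\lambda)<1$, and hence whenever $\gamma<\frac12$.*

*Proof.* By (1) and (2),
$$(\mathcal M_iQ)(s,a)=(T_{\pi_i}Q)(s,a)+\sum_{t\ge1}\gamma^t\,\mathbb E_{\mu_i}\big[\beta_t(T_{\pi_i}Q-Q)(X_t)\big].\tag{7}$$

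For the upper bound, let $u_i:=\|(Q_i-Q^*)^+\|\le e_i$. Since $T_{\pi_i}Q^*\le Q^*$, (7) gives $\mathcal M_iQ^*\le Q^*$. By (4),
$$Q_{i+1}-Q^*\le\mathcal M_iQ_i-\mathcal M_iQ^*\le\gamma u_i .$$
Thus $u_{i+1}\le\gamma u_i$, and $u_i\to0$.

For the lower bound, take $Q=Q_i$ in (7). We have $T_{\pi_i}Q_i\ge TQ_i-\eta_i\ge Q^*-\gamma e_i-\eta_i$ and $T_{\pi_i}Q_i-Q_i\ge-(\eta_i+d_i)$. Therefore
$$Q^*-Q_{i+1}\le\gamma e_i+\eta_i+\frac{\gamma\lambda}{1-\gamma\lambda}(\eta_i+d_i).$$
The two bounds give (6).

Now suppose $\eta_i\to0$. Any recursion $e_{i+1}\le\kappa e_i+o(1)$ with $0\le\kappa<1$ forces $e_i\to0$, so $d_i\to0$ implies convergence. The converse follows from
$$d_i\le u_i+\gamma e_i,$$
which holds because $Q_i-TQ_i=(Q_i-Q^*)+(TQ^*-TQ_i)$. This proves (a). Substituting the same bound into (6) gives
$$e_{i+1}\le\frac{\gamma}{1-\gamma\lambda}\,e_i+o(1).$$
The coefficient is below $1$ exactly when $\gamma(1+\lambda)<1$, which proves (b). ∎

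### 4.3. Examples of Divergence

Equation (4) shows that control with $\mathcal M$ is a form of policy iteration in which different state-action pairs are evaluated to different depths. Uneven updates are known to make policy iteration cycle (Williams and Baird, 1993). Standard traces can produce the same effect.

**Counterexample 4.4 (Two-State Cycle).** There are two states and two actions. The action *move* changes the state and pays $0$. The action *stay* keeps the state and pays $-3$. Let $\gamma=\frac45$, let $\mu$ stay with probability $\frac34$ in both states, and let $\pi_i$ be greedy for $Q_i$, so that $\eta_i=0$.

Take $\lambda=1$. For a deterministic target policy, Tree Backup, Retrace, Recursive Retrace, and RBIS then coincide: $\beta_t=1$ if $A_1,\dots,A_t$ are all greedy, and $\beta_t=0$ otherwise. These traces satisfy Condition 4.1. One iteration gives the following values.

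| | $(s_1,\text{move})$ | $(s_1,\text{stay})$ | $(s_2,\text{move})$ | $(s_2,\text{stay})$ |
|---|---|---|---|---|
| $Q_0$ | $-8$ | $-7$ | $-4$ | $-11$ |
| $TQ_0-Q_0$ | $24/5$ | $-8/5$ | $-8/5$ | $24/5$ |
| $Q_1$ | $-4$ | $-11$ | $-8$ | $-7$ |
| $Q^*$ | $0$ | $-3$ | $0$ | $-3$ |

To check $Q_1$, note that the greedy pairs $(s_1,\text{stay})$ and $(s_2,\text{move})$ both lead to $s_1$. There the trace survives each step with probability $\frac34$, so their values change by $-\frac85\sum_{t\ge0}(\frac35)^t=-4$. The other two pairs lead to $s_2$, where $\mu$ acts greedily with probability $\frac14$. Their values change by $\frac{24}5+\frac45\cdot\frac14\cdot(-4)=4$.

Thus $Q_1$ is $Q_0$ with the states exchanged, and $Q_2=Q_0$ by symmetry. The error is $e_i=8$ for all $i$, contradicting both (5) and convergence.

Appendix A extends this cycle to every $\gamma$ and $\lambda$ with $\gamma(1+\lambda)\ge1$. The threshold in Theorem 4.3(b) is therefore exact.

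For per-decision traces and greedy targets, Munos et al. (2016, Theorem 2) prove convergence from any pessimistic initialization, meaning $TQ_0\ge Q_0$. Restoring this assumption does not save the trajectory-aware claim.

**Counterexample 4.5 (Pessimistic Initialization).** There is one state, with actions $a_1$ and $a_2$ paying $1$ and $0$. Let $\gamma=\frac23$, let $\mu$ be uniform, and let $\pi_i$ be greedy. For $t\ge1$, set $\beta_t=0$ if $A_0=A_1=a_1$, and $\beta_t=\Pi_t$ otherwise. Condition 4.1 holds, with $\tau=1$ in the first case and $\tau=\infty$ in the second.

Start from $Q_0=(1,0)$, so that $TQ_0=(\frac53,\frac23)\ge Q_0$. The greedy action is $a_1$, and (4) gives $Q_1=(\frac53,2)$. The greedy action is now $a_2$, and (4) gives $Q_2=(1,0)$. The iterates cycle, while $Q^*=(3,2)$.

The same MDP and traces violate (5) for every $\gamma\in(0,1)$. Take $Q_0=Q^*-(z,0)$ with $1<z<1/(1-\gamma)$. Then $a_2$ is greedy, so $Q_1=(1,0)$ and $e_1=\gamma/(1-\gamma)>\gamma z=\gamma e_0$.

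### 4.4. Discussion

**Removal of the coefficient calculations.** Munos et al. and Daley et al. each need an error identity, a sign check, and a bound on the total weight. In our proof, the identity is the telescoping of $G_{t+1}-G_t$. The sign check disappears because (4) is an expectation, and the weight bound is just $\tau\ge1$. No matrices or auxiliary lemmas are required.

**Meaning of the condition.** Condition 4.1 says that a rollout cannot resume once it has stopped. The weaker bound $0\le\beta_t\le\Pi_t$ only places each $w_t$ in $[0,1]$, and a sequence that increases cannot be a survival probability. This explains why the argument does not extend to the non-contracting traces that Daley et al. exhibit under that weaker bound.

**A safeguard for control.** Overestimates contract at every iteration, so only underestimates can persist. They can be controlled by setting $Q_{i+1}:=\max(\mathcal M_iQ_i,\,T_{\pi_i}Q_i)$, in the manner of the highway gate of Wang et al. (2024). Both arguments of the maximum are at most $Q^*+\gamma u_i$, and the second is at least $Q^*-\gamma e_i-\eta_i$. Hence $e_{i+1}\le\gamma e_i+\eta_i$, and both claims of Daley et al. hold for this modified iteration at every $\gamma<1$.

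## 5. Conclusion

Every trajectory-aware operator satisfying Condition 4.1 is an expected return of the target policy, stopped after at least one step. This identity proves the policy-evaluation theorem of Daley et al. in full. Their control theorem is false as stated: its error bound needs an extra term, and its hypotheses guarantee convergence exactly when $\gamma<\frac12$.

Our counterexamples concern exact iteration of the expected operator. They do not settle the behavior of online algorithms with small stepsizes. They also leave open whether pessimistic initialization suffices for particular methods, such as Recursive Retrace or RBIS with stochastic target policies.

## Appendix A. Counterexample 4.4 for General $\gamma$ and $\lambda$

Suppose $\gamma(1+\lambda)\ge1$, and choose $p\in(\frac12,1]$ with $\gamma(1+\lambda(2p-1))\ge1$. Define
$$x:=\gamma\lambda p,\qquad y:=\gamma\lambda(1-p),\qquad r:=\frac{1-x+y}{\gamma},\qquad c:=-\frac{y}{1-\gamma}.$$
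The choice of $p$ gives $0<r\le1$.

In the two-state MDP, let *stay* pay $-r$ and let $\mu$ stay with probability $p$. Use deterministic greedy targets, breaking ties in favor of *stay*. Tree Backup, Retrace, and RBIS then have $\beta_t=\lambda^t$ if $A_1,\dots,A_t$ are all greedy, and $\beta_t=0$ otherwise.

In the column order of Counterexample 4.4, take
$$Q_0=(c-1,\ \ c-r,\ \ c,\ \ c-1-r).$$
The greedy pairs are again $(s_1,\text{stay})$ and $(s_2,\text{move})$. At both of them, the residual $TQ_0-Q_0$ is $\gamma(c-r)-c=-(1-x)$. At the other two pairs it is $\gamma c-c+1=1+y$.

By (1), the greedy pairs change by $-(1-x)\sum_{t\ge0}x^t=-1$, and the others change by $(1+y)+y\cdot(-1)=1$. Therefore
$$Q_1=(c,\ \ c-1-r,\ \ c-1,\ \ c-r),$$
which is $Q_0$ with the states exchanged. By symmetry $Q_2=Q_0\ne Q_1$, so the iterates do not converge.

When $\gamma(1+\lambda)>1$, any $p<1$ sufficiently close to $1$ gives $r<1$. The behavior policy then has full support, and no ties occur.
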